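\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ipr}[1]{\langle #1\rangle}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\rank}{rank}

\title{Tight Margin Bounds from the Gram Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a generalization bound for large-margin halfspaces whose complexity term is a log-determinant of the reweighted Gram matrix of the training set. It makes no assumption on the distribution. Once the effective dimension exceeds a constant, the bound is tight for every decay of the kernel spectrum, every sequence of Kolmogorov widths and every moment bound on the data. Tightness holds up to a universal factor, jointly in the margin, the margin loss, the confidence and the sample size. The bound of Larsen and Schalburg for the unit ball is one special case.
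\end{abstract}

\section{Introduction}
A halfspace with unit normal vector $w$ labels a point $x$ by the sign of $\ipr{w,x}$. Its \emph{margin} on a labeled point $(x,y)$, with $y\in\{-1,1\}$, is $y\ipr{w,x}$. Support Vector Machines~\cite{CV} search for halfspaces with large margins, and they are usually combined with a kernel. The data then lies in a Hilbert space, which we take to be $\ell_2$, and a training set $S=\{(x_i,y_i)\}_{i=1}^n$ is accessed through its Gram matrix $K=(\ipr{x_i,x_j})_{i,j}$.

For a distribution $\cD$ over $\ell_2\times\{-1,1\}$ and a margin $\gamma>0$, write
\[
\Loss_\cD(w)=\Pr_{(x,y)\sim\cD}[y\ipr{w,x}\le 0],\qquad
\Loss_S^\gamma(w)=\frac1n\,|\{i: y_i\ipr{w,x_i}\le\gamma\}|
\]
for the error and the \emph{margin loss}. A margin bound controls the gap $\Loss_\cD(w)-\Loss_S^\gamma(w)$ for all $w$ at once.

\paragraph{Radius-Based Bounds.}
The classic bounds assume $\|x\|\le1$ and use nothing else about the data. Bartlett and Shawe-Taylor~\cite{BST} bounded the gap by $1/\sqrt{\gamma^2n}$ up to logarithms, and Bartlett and Mendelson~\cite{BM} removed the logarithms. McAllester~\cite{McA} and Gr{\o}nlund, Kamma and Larsen~\cite{GKL} gave \emph{first-order} bounds, which improve as the margin loss decreases. This line of work ended with the following result, which matches a lower bound from~\cite{GKL}.

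\begin{theorem}[Larsen and Schalburg~\cite{LS}]\label{thm:ls}
Let $\cD$ be supported on points with $\|x\|\le 1$. With probability at least $1-\delta$ over $\rS\sim\cD^n$, all unit vectors $w$ and all $\gamma\in[n^{-1/2},1]$ satisfy, with $\tau=\Loss_\rS^\gamma(w)$ and a universal constant $c$,
\[
\Loss_\cD(w)\le\tau+c\left(\sqrt{\tau\left(\frac{\ln(e/\tau)}{\gamma^2n}+\frac{\ln(e/\delta)}{n}\right)}+\frac{\ln(e\gamma^2n)}{\gamma^2n}+\frac{\ln(e/\delta)}{n}\right).
\]
\end{theorem}

Theorem~\ref{thm:ls} gives the same guarantee for all normalized kernels. It therefore cannot explain why a margin is worth more with one kernel than with another.

\paragraph{Spectral Bounds.}
The search for margin bounds that see the kernel goes back to Sch\"olkopf, Shawe-Taylor, Smola and Williamson~\cite{SSSW,WSS}, who estimated covering numbers through eigenvalues. Sabato, Srebro and Tishby~\cite{SST} showed that if $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\E[xx^\top]$, then for constant $\delta$
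\begin{equation}\label{eq:sst}
\Loss_\cD(w)\le\Loss_\rS^\gamma(w)+\widetilde O\Big(\sqrt{k_\gamma/n}\Big),\qquad
k_\gamma=\min\Big\{k:\sum_{j>k}\lambda_j\le\gamma^2k\Big\}.
\end{equation}
They proved a corresponding lower bound for constant error and independent sub-Gaussian features. Unlike Theorem~\ref{thm:ls}, the bound~\eqref{eq:sst} gains nothing from a small margin loss.

Eigenvalues also govern local Rademacher complexities~\cite{Men,BBM}, but these localize by the variance of $\ipr{w,x}$, which a small margin loss does not control. Log-determinants appear in bounds for randomized Gaussian process classifiers~\cite{See} and for the second-order Perceptron~\cite{CCG}. Other recent work concerns the output of the hard-margin SVM~\cite{HK}, halfspaces without a margin~\cite{KL}, and uniform convergence in terms of the fat-shattering dimension~\cite{AHMW}. To our knowledge, none of these results determines the tradeoff in Theorem~\ref{thm:ls} for a given spectrum.

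\paragraph{Our Contribution.}
We give one bound, computable from $K$, that determines this tradeoff for every spectral decay and for many other assumptions on the data. For a positive semidefinite matrix $M$ with eigenvalues $\mu_j$ and for $\tau\in(0,1]$, define the capped log-determinant
\[
\ld_\tau(M)=\sum_j\ln\big(1+\min\{\mu_j,1/\tau\}\big).
\]
Let $h(q)=q\ln(e/q)$, with $h(0)=0$. This function is concave and increasing on $[0,1]$. For a finite collection $T$ of points, let
\begin{equation}\label{eq:Lambda}
\Lambda_T^\gamma(\tau)=\max\left\{\ld_\tau\Big(\frac{1}{\gamma^2\tau n}\sum_{i\in T}h(q_i)\,x_ix_i^\top\Big)\ :\ q\in[0,1]^T,\ \sum_{i\in T}q_i\le\tau n\right\}.
\end{equation}
Here $n$ is always the size of the training set. One may read $q_i$ as the chance that point $i$ is a margin error, and $h(q_i)$ as the information needed to say whether it is. The maximization is concave and depends on the points only through their Gram matrix.

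\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that for every distribution $\cD$ over $\ell_2\times\{-1,1\}$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over $\rS\sim\cD^n$. For every unit vector $w$, every $\gamma>0$, every $\tau\in(0,1]$ with $\Loss_\rS^\gamma(w)\le\tau$, and every $T\subseteq\rS$,
\[
\Loss_\cD(w)\le\Loss_\rS^\gamma(w)+c\left(\sqrt{\frac{\tau\kappa}{n}}+\frac{\kappa}{n}\right),
\qquad\text{where}\quad \kappa=\Lambda_T^\gamma(\tau)+|\rS\setminus T|+\ln(e/\delta).
\]
\end{theorem}

The choice of $T$ lets us discard outliers. For $T=S$ there are three immediate estimates:
\[
\Lambda_S^\gamma(\tau)\le\ln\det\Big(I+\frac{K}{\gamma^2\tau n}\Big),\qquad
\Lambda_S^\gamma(\tau)\le\frac{\max_i\|x_i\|^2}{\gamma^2}\ln\frac e\tau,\qquad
\Lambda_S^\gamma(\tau)\le\rank(K)\ln\frac e\tau .
\]
The first uses $h\le1$. The second uses $\ld_\tau\le\tr$ and $\sum_ih(q_i)\le nh(\tau)$, and it gives Theorem~\ref{thm:ls} when we take $\tau=\max\{\Loss_\rS^\gamma(w),\ln(e\gamma^2n)/(\gamma^2n)\}$. The third has the form of the first-order VC bound~\cite{LLS}.

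\paragraph{Tightness.}
Bounds on the radius, the moments, the spectrum and the Kolmogorov widths all say how close the data is to subspaces of each dimension. We treat them together. A \emph{profile} is a family of numbers $\rho_j(p)\in[0,\infty)$, for integers $j\ge1$ and $p\in(0,1]$, such that $\rho_j(p)$ is nonincreasing in $j$ and in $p$, and $p\rho_j(p)$ is nondecreasing in $p$. A distribution \emph{has profile $\rho$} if for every $j$ there is a subspace $V_j$ of dimension less than $j$ such that
\[
\frac1p\int_0^pQ_j(s)\,ds\le\rho_j(p)\qquad\text{for all }p\in(0,1],
\]
where $Q_j$ is the decreasing rearrangement of $\dist(x,V_j)^2$. The left side is the mean squared distance of the farthest $p$-fraction of the distribution.

For example, $\rho_j(p)=a_j^2$ says that the support has Kolmogorov widths at most $a_j$, and $\rho_j(p)=b_j/p$ says that $\sum_{i\ge j}\lambda_i\le b_j$. The minimum of two profiles is again a profile. Given $\rho$ and $\gamma$, define
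\begin{equation}\label{eq:E}
\theta_j(\tau)=\max_{\tau\le p\le1}\rho_j(p)\ln\frac{ep}{\tau},\qquad
\cE(\tau)=\sum_{j\ge1}\min\left\{\ln\frac e\tau,\ \ln_+\frac{\theta_j(\tau)}{j\gamma^2}\right\},
\end{equation}
where $\ln_+=\max\{\ln,0\}$. The function $\cE$ is finite, continuous and nonincreasing.

\begin{theorem}\label{thm:tight}
There is a constant $c>1$ with the following property. Let $\rho$ be any profile, and let $0<\gamma\le\sqrt{\rho_1(1)/8}$, $\tau\in[0,1]$, $n\ge1$ and $\delta\in(0,1/c]$. Let $t$ be the smallest positive number in $[\tau,1]$ with $\cE(t)\le nt$, or $t=1$ if there is none. Set
\[
\kappa=\cE(t)+\ln(e/\delta),\qquad \Delta=\min\left\{1,\ \sqrt{\frac{t\kappa}{n}}+\frac\kappa n\right\}.
\]
\begin{enumerate}
\item[(a)] For every $\cD$ with profile $\rho$, with probability at least $1-\delta$, every unit vector $w$ with $\Loss_\rS^\gamma(w)\le\tau$ satisfies $\Loss_\cD(w)\le\Loss_\rS^\gamma(w)+c\Delta$.
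\item[(b)] If $\kappa\ge c\ln(e/t)$, there is a $\cD$ with profile $\rho$ such that, with probability at least $\delta$, some unit vector $w$ with $\Loss_\rS^\gamma(w)\le\tau$ satisfies $\Loss_\cD(w)\ge\Loss_\rS^\gamma(w)+\Delta/c$.
\end{enumerate}
\end{theorem}

Part (a) is proved by evaluating Theorem~\ref{thm:main}. Thus the determinant attains the optimal tradeoff for all profiles simultaneously, without being told which one applies. Substituting into~\eqref{eq:E} gives the following examples. Here $\gamma\le1/3$, and the constants may depend on the exponents $q\ge2$ and $\nu>1$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Assumption & $\rho_j(p)$ & Order of $\cE(\tau)$\\
\hline
$\|x\|\le1$ (Theorem~\ref{thm:ls}) & $1$ & $\gamma^{-2}\ln(e/\tau)$\\
$\E\|x\|^q\le1$ & $p^{-2/q}$ & $\gamma^{-2}\tau^{-2/q}$\\
$\sum_{i\ge j}\lambda_i\le j^{1-\nu}$ & $j^{1-\nu}/p$ & $(\gamma^2\tau)^{-1/\nu}$\\
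the same, and $\|x\|\le1$ & $\min\{1,j^{1-\nu}/p\}$ & $\gamma^{-2}\ln\big(1+\gamma^2(\gamma^2\tau)^{-1/\nu}\big)$\\
$\sum_{i\ge j}\lambda_i\le e^{1-j}$ & $e^{1-j}/p$ & $\ln(e/\tau)\ln(1/(\gamma^2\tau))$\\
widths $a_j^2\le j^{1-\nu}$ & $j^{1-\nu}$ & $\big(\gamma^{-2}\ln(e/\tau)\big)^{1/\nu}$\\
\hline
\end{tabular}
\end{center}

The gains can be polynomial. In the fourth row with $\nu=2$ and $\tau=\gamma$, both Theorem~\ref{thm:ls} and~\eqref{eq:sst} give about $\gamma^{-1/2}/\sqrt n$ for large $n$, whereas the truth is $\Theta(\gamma^{-1/4}/\sqrt n)$.

The condition in (b) holds once the effective dimension $\cE(t)/\ln(e/t)$ exceeds a constant. For the unit ball, this is the usual requirement that $\gamma$ be below a constant. Some condition is needed, since a line carries only two halfspaces. As in~\cite{GKL,LS}, tightness refers to the worst large-margin halfspace under the worst distribution in the class. If the kernel and its input domain are themselves fixed, we prove tightness up to a factor $\sqrt{\ln(e/\tau)}$, and hence up to a constant for constant $\tau$.

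\begin{proposition}\label{prop:kernel}
There is a constant $c>1$ with the following property. Let $X\subset\ell_2$ be bounded, with Kolmogorov widths $a_j=\inf_{\dim V<j}\sup_{x\in X}\dist(x,V)$, and define $\cE$ using $\rho_j(p)=a_j^2$. If $c\ln(e/\tau)\le\cE(\tau)\le\tau n$, then there is a $\cD$ over $X\times\{-1,1\}$ such that, with probability at least $1/4$, some unit vector $w$ has $\Loss_\rS^\gamma(w)\le\tau$ and
\[
\Loss_\cD(w)\ge\Loss_\rS^\gamma(w)+\frac1c\sqrt{\frac{\tau\,\cE(\tau)}{n\ln(e/\tau)}}.
\]
\end{proposition}

Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:main}--\ref{sec:smooth} prove Theorem~\ref{thm:main}, and Section~\ref{sec:tight} proves the tightness results. The standard facts we use are stated in Appendix~\ref{sec:aux}. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and we ignore routine questions of measurability.

\section{Proof Overview}\label{sec:overview}

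\subsection{Previous Proof}
Larsen and Schalburg~\cite{LS} randomly project the data and round $w$ to a grid. This adds noise to each margin, so the step function defining the loss is replaced by a smoothed step. The smoothed loss generalizes because the rounded vector has a short description. Their main insight is that the noise may be large enough to spoil a $\tau$-fraction of the points. The correction needed to undo the smoothing then has a small Lipschitz constant, and the contraction inequality shows that it generalizes too. We keep this decomposition.

\paragraph{Barriers.}
Three features of their argument tie it to the unit ball. First, the noise is isotropic and has the same size at every point, so it cannot exploit the shape of the data. Second, contraction sees only the trace of $K$, which a few large directions can make arbitrarily large. Third, the noise is chosen without looking at the training set, whereas ours has to depend on $K$.

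\subsection{Our Key Improvements}
We add Gaussian noise to $w$, as in the PAC-Bayesian margin bounds of~\cite{LST,McA}, and we obtain its covariance from the maximizer in~\eqref{eq:Lambda}. This is in the spirit of optimal experimental design~\cite{KW}. The weights $h(q_i)$ are chosen to match Gaussian tails: since $h'(q)=\ln(1/q)$, the optimality condition says that the noise spoils at most $\tau n$ points in expectation. The description cost of this noise is the log-determinant. Directions whose eigenvalue exceeds $1/\tau$ receive no noise and are paid for by VC dimension, which accounts for the cap.

For the correction term we split the space into a low-dimensional part and a part of small trace, following~\cite{SST}. We combine the two parts by generic chaining, which avoids the logarithmic loss in their covering argument.

To let the noise depend on the data, we construct it on a double sample. The quantity $\Lambda$ is subadditive in the set of points. An inequality of Talagrand then shows that if $\Lambda$ is small on a random half with non-negligible probability, it is small on all but a few points of the whole.

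For the lower bound, we place spherical codes in orthogonal blocks of coordinates. A halfspace can cut one point out of each code, and we cut a point that is under-represented in the training set. Choosing under-represented points is also the idea behind the lower bounds in~\cite{GKL}. The new step is to tune the dimension, radius and size of each code so that each coordinate contributes its term in~\eqref{eq:E}.

\section{Main Proof}\label{sec:main}

\subsection{Setup}
For a finite collection $U$ of points, let
\[
\bar\Lambda_U^\gamma(\tau)=\min_{T\subseteq U}\big(\Lambda_T^\gamma(\tau)+|U\setminus T|\big).
\]

\begin{claim}\label{clm:basic}
Both $\Lambda_U^\gamma(\tau)$ and $\bar\Lambda_U^\gamma(\tau)$ are nonincreasing in $\gamma$ and in $\tau$, and are monotone and subadditive in $U$. Adding a point to $U$ increases $\bar\Lambda_U^\gamma(\tau)$ by at most $1$.
\end{claim}

The proof is in Appendix~\ref{sec:aux}. Now let $U$ consist of $2n$ labeled points arranged in $n$ pairs. Uniformly random signs $\sigma\in\{-1,1\}^n$ send one point of each pair to $S_\sigma$ and the other to $S_{-\sigma}$. We write $\Loss_{S_{-\sigma}}(w)$ for the fraction of $S_{-\sigma}$ with margin at most $0$. Theorem~\ref{thm:main} reduces to two statements about a fixed $U$.

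\begin{lemma}\label{lem:transfer}
If $\Pr_\sigma[\bar\Lambda_{S_\sigma}^\gamma(\tau)\le a]\ge\beta>0$, then $\bar\Lambda_U^\gamma(\tau)\le4a+4\log_2(1/\beta)$.
\end{lemma}

\begin{proof}
Let $A$ be the event in the statement, and let $d_A$ be as in Fact~\ref{fact:twopoint}. That fact and Jensen's inequality give $\E\,d_A(\sigma)\le2\log_2(1/\beta)$. Hence some $\sigma$ has $d_A(\sigma)+d_A(-\sigma)\le4\log_2(1/\beta)$. The set $S_\sigma$ is covered by two sets $S_{\sigma'}$ with $\sigma'\in A$, together with $d_A(\sigma)$ further points. The same holds for $S_{-\sigma}$. Now apply Claim~\ref{clm:basic}.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $a\ge1$ and suppose $\bar\Lambda_U^\gamma(\tau)\le a$. With probability at least $1-4e^{-a}$ over $\sigma$, every $w$ with $\|w\|\le1$ and $\Loss_{S_\sigma}^\gamma(w)\le\tau$ satisfies
\[
\Loss_{S_{-\sigma}}(w)-\Loss_{S_\sigma}^\gamma(w)\lesssim\sqrt{\tau a/n}+a/n .
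\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to consider the best $T$, for which $\kappa=\bar\Lambda_\rS^\gamma(\tau)+\ln(e/\delta)\geq 1$. Taking $c\ge4$, a violation is possible only when $\kappa\le n/4$.

Suppose $(w,\gamma,\tau)$ violates the bound on $\rS$, and let $\rS'$ be an independent sample. A binomial variable is at least its mean minus one with probability at least $1/2$. So with probability at least $1/2$ over $\rS'$,
\begin{equation}\label{eq:bad}
\Loss_\rS^\gamma(w)\le\tau,\qquad \kappa\le n/4,\qquad
\Loss_{\rS'}(w)>\Loss_\rS^\gamma(w)+(c-1)\big(\sqrt{\tau\kappa/n}+\kappa/n\big).
\end{equation}
Swapping the $i$th points of the two samples preserves their joint distribution. It is therefore enough to fix $U$, set $(\rS,\rS')=(S_\sigma,S_{-\sigma})$, and show that at most a $\delta/2$ fraction of the vectors $\sigma$ admit a triple satisfying~\eqref{eq:bad}. Fix one triple for each such $\sigma$. Give $\sigma$ the \emph{type} $(a,j)$, where $a=\lceil\kappa\rceil$ and $j=\lfloor\log_2(1/\tau)\rfloor$.

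We first check that each $a$ occurs with at most $4e^a$ values of $j$. If $\tau>1/4$, then $j\le1$. Otherwise at least $n/2$ points of $T$ have margin above $\gamma$. With all $q_i=\tau$, the matrix in~\eqref{eq:Lambda} then has an eigenvalue of at least $\ln(e/\tau)/2$. Hence $a\ge\ln(1+\ln(e/\tau)/2)$, which gives $j\le3e^a$.

Next we show that each type has probability at most $5e^{-10a}$. Suppose its probability is at least $e^{-10a}$. Let $\gamma_0$ be the smallest number such that the vectors of this type with $\gamma\le\gamma_0$ have probability at least $e^{-10a}$. All these vectors satisfy $\bar\Lambda_{S_\sigma}^{\gamma_0}(2^{-j})\le a$ by Claim~\ref{clm:basic}. Lemma~\ref{lem:transfer} thus gives
\[
\bar\Lambda_U^{\gamma_0}(2^{-j})\le62a .
\]
The vectors with $\gamma<\gamma_0$ have probability less than $e^{-10a}$. A vector with $\gamma\ge\gamma_0$ has $\Loss_{S_\sigma}^{\gamma_0}(w)\le\Loss_{S_\sigma}^\gamma(w)\le2^{-j}$. Since $a\le2\kappa$ and $2^{-j}\le2\tau$, for large $c$ it violates the conclusion of Lemma~\ref{lem:fixed} with parameters $\gamma_0$, $2^{-j}$ and $62a$. Such vectors have probability at most $4e^{-62a}$.

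Summing over the types gives $\sum_{a\ge\ln(e/\delta)}20e^{-9a}\le\delta/2$.
\end{proof}

\subsection{Random Perturbation}\label{sec:noise}
We turn to Lemma~\ref{lem:fixed}. Put $z_i=y_ix_i/\gamma$ and $m=\tau n$, so that the margin threshold becomes $1$. We work in the finite-dimensional span of $U$. Fix $T\subseteq U$ with $\Lambda_T^\gamma(\tau)\le a$ and $|U\setminus T|\le a$. Call $q\in[0,1]^T$ \emph{feasible} if $\sum_iq_i\le m$, and let
\[
\cM=\Big\{\frac1m\sum_{i\in T}\omega_iz_iz_i^\top\ :\ 0\le\omega_i\le h(q_i)\text{ for all $i$, for some feasible }q\Big\}.
\]
This set is compact, and it is convex because $h$ is concave. Every $M\in\cM$ has $\ld_\tau(M)\le a$. The next lemma supplies the covariance of the noise.

\begin{lemma}\label{lem:design}
There are a subspace $V$ and a symmetric matrix $W$, with $W=0$ on $V$ and $0\prec W\preceq I$ on $V^\perp$, such that
\[
\dim(V)\ln(1+1/\tau)\le a,\qquad -\ln\det(W|_{V^\perp})\le a,\qquad
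\sum_{i\in T}\exp\Big(-\frac{3a}{\ipr{z_i,Wz_i}}\Big)\le m .
\]
A term with $\ipr{z_i,Wz_i}=0$ is read as $0$.
\end{lemma}

\begin{proof}
Let $b=1/\tau\ge1$ and define
\[
\varphi(\mu)=\ln(1+\mu)-\ln\Big(1+\frac{\mu}{1+b}\Big),\qquad\text{so that}\qquad
\varphi'(\mu)=\frac{b}{(1+\mu)(1+b+\mu)} .
\]
Then $\varphi$ is increasing and concave, $\varphi(0)=0$, and $\varphi(\mu)\le\ln(1+\min\{\mu,b\})$. Let $M$ maximize $\tr\varphi(M)$ over $\cM$, and let $G=\varphi'(M)$ be the gradient at $M$. First-order optimality and $\mu\varphi'(\mu)\le\varphi(\mu)$ give
\[
\tr(GM')\le\tr(GM)\le\tr\varphi(M)\le a\qquad\text{for all }M'\in\cM .
\]
Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $b$. Let $W=(I+M)^{-1}$ on $V^\perp$ and $W=0$ on $V$. The first two conclusions follow from $\ld_\tau(M)\le a$.

For $\mu\le b$ we have $\varphi'(\mu)\ge1/(3(1+\mu))$, so $W\preceq3G$. Hence every feasible $q$ satisfies
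\begin{equation}\label{eq:kkt}
\sum_{i\in T}h(q_i)\ipr{z_i,Wz_i}\le3am .
\end{equation}
If the third conclusion failed, we could choose $0\le q_i\le\exp(-3a/\ipr{z_i,Wz_i})$ with $\sum_iq_i=m$. Then $h(q_i)\ipr{z_i,Wz_i}>3aq_i$ whenever $q_i>0$, contradicting~\eqref{eq:kkt}.
\end{proof}

Let $\xi\sim\mathcal N(0,W/(24a))$. The noise $\ipr{\xi,z_i}$ has variance $s_i^2=\ipr{z_i,Wz_i}/(24a)$. From now on set
\[
q_i=\exp\big(-1/(8s_i^2)\big),
\]
which is feasible by Lemma~\ref{lem:design}. Define the smoothed step $F_i(\alpha)=\Pr[\alpha+\ipr{\xi,z_i}\le1/2]$, and let $\beta_i=F_i(1)=1-F_i(0)$. The Gaussian tail bound gives $\beta_i\le q_i/2$. Following~\cite{LS}, we undo the smoothing with the continuous correction
\[
r_i(\alpha)=\begin{cases}1-F_i(\alpha)&\text{if }\alpha\le0,\\ \beta_i(1-2\alpha)&\text{if }0<\alpha<1,\\ -F_i(\alpha)&\text{if }\alpha\ge1.\end{cases}
\]
On $[0,1]$ we have $\beta_i\le F_i\le1-\beta_i$ and $|r_i|\le\beta_i$. Therefore, for all $\alpha$,
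\begin{equation}\label{eq:sandwich}
\one\{\alpha\le0\}\le F_i(\alpha)+r_i(\alpha)\le\one\{\alpha\le1\}.
\end{equation}

Extend each vector $v\in\R^T$ by zeros to $U$, and let $\disc(v)=\sum_{i\in S_{-\sigma}}v_i-\sum_{i\in S_\sigma}v_i$. This is a Rademacher sum whose squared coefficients add up to at most $2\|v\|^2$. Thus
\begin{equation}\label{eq:subg}
\E_\sigma e^{\eta\disc(v)}\le e^{\eta^2\|v\|^2}\qquad\text{for all }\eta\in\R .
\end{equation}
Write $F(w)=(F_i(\ipr{w,z_i}))_{i\in T}$ and define $r(w)$ in the same way. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:split}
n\big(\Loss_{S_{-\sigma}}(w)-\Loss_{S_\sigma}^\gamma(w)\big)\le a+\disc(r(w))+\disc(F(w)).
\end{equation}
Sections~\ref{sec:rad} and~\ref{sec:smooth} bound the last two terms as follows.

\begin{lemma}\label{lem:correction}
With probability at least $1-3e^{-a}$, every $w$ with $\|w\|\le1$ has $\disc(r(w))\lesssim\sqrt{am}$.
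\end{lemma}

\begin{lemma}\label{lem:smooth}
With probability at least $1-e^{-a}$, every $w$ with $\|w\|\le1$ and $\Loss_{S_\sigma}^\gamma(w)\le\tau$ has $\disc(F(w))\lesssim\sqrt{am}+a$.
\end{lemma}

Inserting these two bounds in~\eqref{eq:split} proves Lemma~\ref{lem:fixed}.

\section{Rademacher Bounds}\label{sec:rad}
This section proves Lemma~\ref{lem:correction}. We can write
\[
r_i(\alpha)=\big[1-F_i(\min\{\alpha,0\})\big]-\big[2\beta_i\min\{1,\max\{\alpha,0\}\}\big]+\big[\beta_i-F_i(\max\{\alpha,1\})\big].
\]
If $s_i=0$, all three brackets vanish. Otherwise each is nondecreasing with values in $[0,q_i]$. The middle one has slope at most $q_i$, and the other two have slope at most
\[
\frac{e^{-1/(8s_i^2)}}{s_i\sqrt{2\pi}}\le\sqrt{q_i}\cdot\max_{x>0}\frac{xe^{-x^2/16}}{\sqrt{2\pi}}\le\sqrt{q_i}.
\]
So each bracket equals $\sqrt{q_i}\,\psi_i(\alpha)$ for a nondecreasing $1$-Lipschitz function $\psi_i:\R\to[0,1]$. Fix such functions and put $g(w)=(\sqrt{q_i}\,\psi_i(\ipr{w,z_i}))_{i\in T}$. It suffices to show that, with probability at least $1-e^{-a}$,
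\begin{equation}\label{eq:goalrad}
\sup_{\|w\|\le1}|\disc(g(w))|\lesssim\sqrt{am}.
\end{equation}

\paragraph{Splitting the Space.}
Since $q$ is feasible and $q_i\le h(q_i)$, the matrix $\frac1m\sum_iq_iz_iz_i^\top$ lies in $\cM$. Its eigenvalues therefore satisfy $\sum_j\min\{\mu_j,1\}\le a/\ln2\le2a$. Let $Z$ be spanned by its eigenvectors with eigenvalue above $1$. Then
\[
\dim Z\le2a,\qquad \sum_{i\in T}q_i\dist(z_i,Z)^2\le2am .
\]
Let $B$ be the unit ball of $Z^\perp$, equipped with the seminorm $\|u\|_q=(\sum_iq_i\ipr{u,z_i}^2)^{1/2}$. By Cauchy--Schwarz, the set $\{(\sqrt{q_i}\ipr{u,z_i})_i:u\in B\}$ has Gaussian width at most $\sqrt{2am}$. Fact~\ref{fact:mm} gives sets $B_l\subseteq B$ with $|B_l|\le2^{2^l}$ and
\begin{equation}\label{eq:mm}
\sum_{l\ge0}2^{l/2}\min_{u'\in B_l}\|u-u'\|_q\lesssim\sqrt{am}\qquad\text{for all }u\in B .
\end{equation}

\paragraph{Chaining.}
Choose $l_0$ with $a\le2^{l_0}<2a$. For $l\ge l_0$ and $u'\in B_l$, apply Fact~\ref{fact:haussler} with the probability measure proportional to $q$. It shows that $\{g(v+u'):v\in Z\}$ contains a Euclidean net of radius $2^{l_0-l}\sqrt m$ whose size has logarithm $\lesssim a(1+l-l_0)\lesssim2^l$. Let $N_l$ be the union of these nets over $u'\in B_l$. Then $\ln|N_l|\lesssim2^l$.

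Write $w=v+u$ with $v\in Z$ and $u\in B$. The Lipschitz property gives $\|g(v+u)-g(v+u')\|\le\|u-u'\|_q$. Hence there are $g_l\in N_l$ with
\[
\|g(w)-g_l\|\le\min_{u'\in B_l}\|u-u'\|_q+2^{l_0-l}\sqrt m .
\]
By~\eqref{eq:mm}, we have $g_l\to g(w)$ and $\sum_{l>l_0}2^{l/2}\|g_l-g_{l-1}\|\lesssim\sqrt{am}$. Also $\|g_{l_0}\|\le\sqrt m$.

By~\eqref{eq:subg}, a fixed vector $f$ satisfies $|\disc(f)|\le C2^{l/2}\|f\|$ except with probability $2\exp(-C^22^l/4)$. Take $C$ to be a large constant. A union bound shows that, with probability at least $1-e^{-a}$, this inequality holds for all $f\in N_{l_0}$ at level $l_0$ and for all $f\in N_l-N_{l-1}$ at every level $l>l_0$. Summing along $g(w)=g_{l_0}+\sum_{l>l_0}(g_l-g_{l-1})$ proves~\eqref{eq:goalrad}, and with it Lemma~\ref{lem:correction}.

\section{Smoothed Loss Bound}\label{sec:smooth}
This section proves Lemma~\ref{lem:smooth}. We use chaining inside $V$ and a PAC-Bayesian change of measure on $V^\perp$. See~\cite{AB} for an earlier combination of these two tools. Set $\eta=\min\{1/4,\sqrt{a/m}\}$, so that $\eta^2m\le a$. For $v\in V$ and $u\in V^\perp$, define
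\[
f(v,u)=\big(\one\{\ipr{v+u,z_i}\le1/2\}\big)_{i\in T},\qquad
Y(u)=\max_{v\in V}\big(\eta\disc(f(v,u))-2\eta^2\|f(v,u)\|_1\big).
\]

\begin{claim}\label{clm:mgf}
For every fixed $u$, we have $\ln\E_\sigma e^{Y(u)}\lesssim a$.
\end{claim}

\begin{proof}
Apply Fact~\ref{fact:haussler} with the uniform measure on $U$. For each $l\ge0$, the family $\{f(v,u):v\in V\}$ contains a net $N_l$ of Hamming radius $4^{-l}m$ with
\[
\ln|N_l|\lesssim\dim(V)\big(\ln(1+1/\tau)+l\big)\lesssim a(1+l).
\]
We stop at the first level whose radius is below $1$. Let $f_l$ be the point of $N_l$ nearest to $f$. Then $f=f_0+\sum_{l\ge1}(f_l-f_{l-1})$, where $\|f_l-f_{l-1}\|^2\le5\cdot4^{-l}m$ and $\|f\|_1\ge\|f_0\|_1-m$. Thus $Y(u)\le2\eta^2m+\sum_lY_l$, where
\[
Y_0=\max_f\big(\eta\disc(f_0)-2\eta^2\|f_0\|_1\big),\qquad Y_l=\max_f\ \eta\disc(f_l-f_{l-1})\quad(l\ge1).
\]
Bounding each maximum by a sum and using~\eqref{eq:subg}, we get
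\[
\E e^{2Y_0}\le|N_0|,\qquad \E e^{2^{l+1}Y_l}\le|N_l||N_{l-1}|e^{20\eta^2m}.
\]
H\"older's inequality with exponents $2^{l+1}$ now gives $\ln\E e^{Y(u)}\lesssim a+\sum_l2^{-l}a(1+l)\lesssim a$.
\end{proof}

Let $P=\mathcal N(0,I/(24a))$ on $V^\perp$. This measure does not depend on $\sigma$. By Claim~\ref{clm:mgf} and Markov's inequality, $\ln\E_{u\sim P}e^{Y(u)}\lesssim a$ with probability at least $1-e^{-a}$. Assume this event.

Given $w=v+w^\perp$ with $v\in V$, $w^\perp\in V^\perp$ and $\|w\|\le1$, let $P_w$ be the law of $w^\perp+\xi$. Lemma~\ref{lem:design} gives
\[
\mathrm{KL}(P_w\|P)=\tfrac12\big(24a\|w^\perp\|^2+\tr W-\dim V^\perp-\ln\det(W|_{V^\perp})\big)\le13a .
\]
Since $F(w)=\E_{u\sim P_w}f(v,u)$, the Donsker--Varadhan inequality yields
\begin{equation}\label{eq:dv}
\eta\disc(F(w))-2\eta^2\|F(w)\|_1\le\E_{u\sim P_w}Y(u)\le\mathrm{KL}(P_w\|P)+\ln\E_{u\sim P}e^{Y(u)}\lesssim a .
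\end{equation}
Suppose now that $\Loss_{S_\sigma}^\gamma(w)\le\tau$. At most $m$ points of $S_\sigma$ have $\ipr{w,z_i}\le1$, and each other point has $F_i(\ipr{w,z_i})\le q_i$. So the entries of $F(w)$ on $S_\sigma$ sum to at most $2m$, and $\|F(w)\|_1\le4m+\disc(F(w))$. Substituting in~\eqref{eq:dv} and using $\eta\le1/4$ and $\eta^2m\le a$, we obtain
\[
\disc(F(w))\lesssim a/\eta\lesssim\sqrt{am}+a .
\]
This proves Lemma~\ref{lem:smooth} and finishes the proof of Theorem~\ref{thm:main}.

\section{Tightness for Every Profile}\label{sec:tight}
We now prove Theorem~\ref{thm:tight}. Abbreviate $L=\ln(e/t)$, $\theta_j=\theta_j(t)$ and $\cE=\cE(t)$. Since $\rho_1(1)\ge8\gamma^2$, the first term in~\eqref{eq:E} is always at least $1$. So $t$ is well defined and $\cE\ge1$. By continuity,
\begin{equation}\label{eq:regimes}
t=\tau\qquad\text{or}\qquad nt\le\cE .
\end{equation}

\subsection{Evaluating the Determinant}

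\begin{lemma}\label{lem:evaluate}
If $\cD$ has profile $\rho$, then $\E\,\Lambda_\rS^\gamma(t)\le50\,\cE$.
\end{lemma}

\begin{proof}
For $\ell\ge0$, the maximum of $h(q)-\ell q$ over $[0,1]$ is $e^{-\ell}$. Taking $\ell=2\theta_j/D$ shows that
\[
h(q)D\le2\theta_jq+\chi_j(D)\quad\text{for all }D\ge0,\qquad\text{where }\chi_j(D)=De^{-2\theta_j/D},\quad\chi_j(0)=0 .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the maximizing matrix in~\eqref{eq:Lambda}. The sum $\sum_{k\ge j}\mu_k$ is at most the trace of this matrix on $V_j^\perp$. Hence
\[
\sum_{k\ge j}\mu_k\le Z_j:=\frac1{\gamma^2}\Big(2\theta_j+\frac1{tn}\sum_{i=1}^n\chi_j\big(\dist(x_i,V_j)^2\big)\Big).
\]
The profile gives $\int_0^tQ_j\le t\theta_j$. For $p\ge t$ it also gives $Q_j(p)\le\rho_j(p)\le\theta_j/\ln(ep/t)$. Since $\chi_j$ is increasing,
\[
\E\,\chi_j\big(\dist(x,V_j)^2\big)\le t\theta_j+\theta_j\int_t^1\Big(\frac t{ep}\Big)^2dp\le2t\theta_j ,
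\]
and therefore $\E Z_j\le4\theta_j/\gamma^2$.

Let $J$ be the first index with $\theta_J\le J\gamma^2$. We use $\mu_{2j}\le\mu_{2j-1}\le Z_j/j$ for $j<J$, and bound the sum of the remaining eigenvalues by $Z_J$. Jensen's inequality gives
\[
\E\,\Lambda_\rS^\gamma(t)\le2\sum_{j<J}\ln\Big(1+\min\Big\{\frac{4\theta_j}{j\gamma^2},\frac1t\Big\}\Big)+4J\le2\cE+8J .
\]
For $j\le(J-1)/3$ we have $\theta_j\ge\theta_{J-1}>3j\gamma^2$, so each such $j$ contributes at least $1$ to $\cE$. Thus $J\le3\cE+3\le6\cE$.
\end{proof}

By Markov's inequality, the set $A$ of training sets with $\Lambda_S^\gamma(t)\le100\cE$ has probability at least $1/2$. By Fact~\ref{fact:twopoint}, $d_A(\rS)\le\log_2(8/\delta)$ with probability at least $1-\delta/2$. On this event, Claim~\ref{clm:basic} gives
\[
\bar\Lambda_\rS^\gamma(t)\le200\cE+\log_2(8/\delta).
\]
Theorem~\ref{thm:main}, applied with $t$ and $\delta/2$, now proves part (a).

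\subsection{The Hard Distribution}
For part (b), we first assume $\cE\ge\ln(1/\delta)$. Then $\cE\ge\kappa/3$, so $\cE/L$ exceeds any constant we need. It suffices to construct $w$ with $0<\|w\|\le1$ whose margin on each point is either negative or above $\gamma$, since normalizing such a vector changes neither loss. All labels will be $+1$.

\paragraph{A Single Block.}
The basic gadget is a spherical code from which any one point can be cut off.

\begin{claim}\label{clm:code}
For $s\ge3$, $N\ge1$ and $R>0$, there are $N$ points of norm $R$ in $\R^s$ with the following property. For any choice of at most one of them, some vector of squared norm at most $72\gamma^2N^{4/(s-2)}/R^2$ has negative margin on the chosen point and margin above $\gamma$ on all others.
\end{claim}

\begin{proof}
Let $\zeta=N^{-1/(s-2)}$. By comparing volumes, the unit ball of $\R^{s-2}$ contains $N$ points at mutual distance at least $\zeta$. Lift them to unit vectors $u_1,\dots,u_N\in\R^{s-1}$. Then $\ipr{u_i,u_k}\le1-\zeta^2/2$ for $i\ne k$. Our points are $R(u_i,1)/\sqrt2$.

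Let $\alpha=6\gamma/(R\zeta^2)$. The vector $\alpha(-u_k,1-\zeta^2/4)$ has negative margin on point $k$, and margin at least $\alpha R\zeta^2/(4\sqrt2)>\gamma$ on the others. The vector $\alpha(0,1)$ has margin above $\gamma$ on all points. Both have squared norm at most $2\alpha^2$.
\end{proof}

\paragraph{Choosing the Scales.}
For $r\ge0$, let
\[
u_r=\ln\frac{\theta_{2^r}}{2^r\gamma^2},\qquad v_r=\min\{L,\max\{u_r,0\}\}.
\]
Then $u_{r+1}\le u_r-\ln2$ and $\cE\le\sum_r2^rv_r$. Call $r$ \emph{active} if $r\ge3$ and $u_r\ge40+8\ln_+(L/2^r)$. There are finitely many active $r$, and
\begin{equation}\label{eq:geometric}
\sum_{r\text{ active}}e^{-u_r/4}\le\frac{e^{-10}}{1-2^{-1/4}}<\frac1{3000}.
\end{equation}

The active scales carry a constant fraction of $\cE$. Indeed, the inactive $r$ with $2^r<8L$ contribute at most $7L+\sum_{2^r<8L}2^r(40+8\ln_+(L/2^r))\lesssim L$ to $\sum_r2^rv_r$. The other inactive $r$ have $v_r\le40$. If $r'$ is the largest of them with $v_{r'}>0$, they contribute at most $80\cdot2^{r'}$. Now either $2^{r'-58}<8L$, or $r'-58$ is active because $58\ln2>40$. Every active $r$ has $v_r\ge1$. In all cases $\cE\lesssim L+\sum_{r\text{ active}}2^rv_r$. Since $\cE/L$ is large,
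\begin{equation}\label{eq:active}
\cE\lesssim\sum_{r\text{ active}}2^rv_r .
\end{equation}

\paragraph{Choosing the Blocks.}
Fix an active $r$, and let $p^*$ attain the maximum defining $\theta_{2^r}$. Set
\[
\ell_r=\min\{L,\ \ln(ep^*/t)+u_r/4\},\qquad p_r=te^{\ell_r-1},\qquad R_r^2=2^r\gamma^2e^{u_r/2}/\ell_r .
\]
Then $\ell_r\ge\ln(ep^*/t)$ and $p^*\le p_r\le\min\{1,p^*e^{u_r/4}\}$. Since $p\rho_{2^r}(p)$ is nondecreasing, we get $\ell_r\rho_{2^r}(p_r)\ge\theta_{2^r}e^{-u_r/4}$. Equivalently,
\begin{equation}\label{eq:radius}
R_r^2\le e^{-u_r/4}\rho_{2^r}(p_r).
\end{equation}

Let $s$ be the largest power of two in $[4,2^{r-1}]$ with $sv_r\le16\ell_r$. It exists because $\ell_r\ge v_r/4$. Split the coordinates $2^{r-1}+1,\dots,2^r$ into blocks of size $s$. Either $s=2^{r-1}$ or $s>8\ell_r/v_r$, so there are at most $1+2^ru_r/\ell_r$ blocks. In each block, place the code of Claim~\ref{clm:code} with radius $R_r$ and $N=\lfloor\exp(sv_r/64)\rfloor$ points. These choices give
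\[
N\le e^{\ell_r/4},\qquad N^{4/(s-2)}\le e^{u_r/8},\qquad \ln(eN)\ge sv_r/64 .
\]
For any choice of at most one point per block, the vectors of Claim~\ref{clm:code} at scale $r$ have total squared norm at most
\[
72\Big(\frac{\ell_r}{2^r}+u_r\Big)e^{-3u_r/8}\le648\,e^{-u_r/4}.
\]
Here we used $\ell_r/2^r\le L/2^r\le e^{u_r/8}$ and $u_r\le8e^{u_r/8}$. By~\eqref{eq:geometric}, the total over all scales is at most $1/2$.

\paragraph{Choosing the Masses.}
For a block $b$ with $N_b$ points, let $H_b=\ln(eN_b)$, and let $H=\sum_bH_b$. By~\eqref{eq:active}, $\cE\le c_1H$ for a universal constant $c_1\ge1$. Give each point of block $b$ the mass
\[
\pi_b=\frac{tH_b}{9c_1H}.
\]
Then $\sum_b\pi_b\le t/9$. The points at scale $r$ have total mass at most $e^{\ell_r/4}t/9\le p_r$, and all blocks together have mass at most $e^Lt/9<1$. Put the remaining mass on the point $(2\gamma,0,0,\dots)$. This defines $\cD$.

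To check the profile, let $V_j$ be spanned by the first $j-1$ coordinates. The mean over the farthest $p$-fraction is subadditive, so we may bound the scales separately. Scale $r$ contributes only if $2^r\ge j$. By~\eqref{eq:radius} and the monotonicity properties of a profile, it then contributes at most
\[
R_r^2\min\{1,p_r/p\}\le e^{-u_r/4}\rho_{2^r}(p)\le e^{-u_r/4}\rho_j(p).
\]
The point $(2\gamma,0,\dots)$ contributes only for $j=1$, and then at most $4\gamma^2\le\rho_1(p)/2$. By~\eqref{eq:geometric}, $\cD$ has profile $\rho$. When $\rho_j(p)=p^{-2/q}$, the same estimates give $\E\|x\|^q\le(2\gamma)^q+\sum_rp_rR_r^q\le1$, so $\cD$ also satisfies the moment assumption in the table.

\paragraph{Choosing the Halfspace.}
Let $d_b=\min\{n\pi_b,\sqrt{n\pi_bH_b}/3\}$. Call a point of block $b$ \emph{deficient} if it occurs at most $n\pi_b-d_b$ times in $\rS$. By Claim~\ref{clm:binomial}, each point is deficient with probability at least $e^{-27-H_b}=e^{-28}/N_b$. By Fact~\ref{fact:na}, block $b$ contains a deficient point with probability at least $c_0:=1-\exp(-e^{-28})$.

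Let $D$ be the sum of $d_b$ over the blocks containing a deficient point. Then $D\le\sum_bd_b$ and $\E D\ge c_0\sum_bd_b$. So with probability at least $c_0/2\ge\delta$,
\begin{equation}\label{eq:gain}
D\ge\frac{c_0}2\sum_bd_b\ge\frac{c_0}{18c_1}\min\big\{nt,\sqrt{nt\,\cE}\big\}.
\end{equation}
Choose one deficient point in each block that has one. Assemble $w$ from the vectors of Claim~\ref{clm:code}, and set its first coordinate to $1/\sqrt2$. Then $\|w\|\le1$. The margin is negative on the chosen points and above $\gamma$ on all others, so $\Loss_\cD(w)-\Loss_\rS^\gamma(w)\ge D/n$. Either $\cE\le nt$ or $t=1$, and in both cases~\eqref{eq:gain} gives $\Delta\lesssim D/n$.

To bound the margin loss we use~\eqref{eq:regimes}. If $t=\tau$, then $\Loss_\rS^\gamma(w)\le\sum_b\pi_b\le\tau$. If $nt\le\cE$, then $n\pi_b\le H_b/9$ and so $d_b=n\pi_b$. The chosen points then do not occur in $\rS$, and $\Loss_\rS^\gamma(w)=0$.

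\paragraph{The Confidence Term.}
It remains to treat the case $\cE<B:=\ln(1/\delta)$. We may assume $B\ge54$. By~\eqref{eq:regimes}, $\Delta\lesssim\min\{1,\sqrt{\tau B/n}+B/n\}$. Let $x=(2\gamma,0,\dots)$ always, and let its label be $-1$ with probability
\[
\pi=\min\big\{1/2,\ \max\{\tau,B/(18n)\}\big\}.
\]
This distribution has profile $\rho$. Take $w=(1,0,\dots)$ and $d=\min\{n\pi,\sqrt{n\pi B/18}\}$. By Claim~\ref{clm:binomial}, with probability at least $e^{-27-B/2}\ge\delta$ there are at most $n\pi-d$ negative labels. The gap is then at least $d/n$, and $\Delta\lesssim d/n$. The margin loss is at most $\tau$, because either $\pi\le\tau$ or $d=n\pi$. This finishes the proof of Theorem~\ref{thm:tight}.

\subsection{A Fixed Kernel}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Here let $L=\ln(e/\tau)$. Let $k$ be the largest integer with $a_k^2\ge32\gamma^2k$, or $0$ if there is none. For $j>k$ we have $a_j^2<32\gamma^2(k+1)$. Since $\sum_j\ln_+(x/j)\le x$, it follows that
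\[
k\le\cE(\tau)\le kL+32(k+1)L .
\]
So $k$ exceeds any constant we need, $\cE(\tau)/L\lesssim k$, and $k\le\tau n$.

Choose $x_1,\dots,x_k\in X$ spanning a parallelepiped whose volume is at least half of the supremum. Each $x_i$ is at distance at least $a_k/2$ from the span of the others, since otherwise replacing it would more than double the volume. The dual basis $x_1^*,\dots,x_k^*$ therefore has $\|x_i^*\|\le2/a_k$. Let $\cD$ give mass $1-\tau$ to $(x_1,+1)$ and spread mass $\tau$ evenly over the pairs $(x_i,\pm1)$ with $2\le i\le k$.

For $i\ge2$, let $D_i$ be the sum of the labels seen at $x_i$, and let $\epsilon_i$ be its sign, with ties broken at random. Let $N$ be the number of training points at $x_2,\dots,x_k$. The vector $w=2\gamma(x_1^*+\sum_{i\ge2}\epsilon_ix_i^*)$ has all margins equal to $\pm2\gamma$, and
\[
\Loss_\rS^\gamma(w)\le\frac N{2n},\qquad
2n\big(\Loss_\cD(w)-\Loss_\rS^\gamma(w)\big)=G:=\tau n-N+\sum_{i\ge2}|D_i| .
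\]
With $\mu=\tau n/(k-1)\ge1$, we have $\E D_i^2=\mu$ and $\E D_i^4\le4\mu^2$. H\"older's inequality gives $\E|D_i|\ge\sqrt\mu/2$, so $\E G\ge\sqrt{(k-1)\tau n}/2$. Resampling one training point changes $G$ by at most $2$, and changes it with probability at most $2\tau$. The Efron--Stein inequality thus gives $\mathrm{Var}(G)\le4\tau n$. By Chebyshev's inequality, for large $k$ we have both $G\ge\E G/2$ and $N\le2\tau n$ with probability at least $1/2$.

Conditioned on $N$ and all $|D_i|$, the signs $\epsilon_i$ are independent and uniform. The conditional mean of $\|w\|^2$ is therefore at most $16\gamma^2k/a_k^2\le1/2$. So $\|w\|\le1$ with conditional probability at least $1/2$, and normalizing $w$ completes the proof.
\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:aux}
We use the following published results.

\begin{fact}[Rotfel'd~\cite{Rot}]\label{fact:rotfeld}
If $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then $\tr f(A+B)\le\tr f(A)+\tr f(B)$ for all positive semidefinite $A$ and $B$.
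\end{fact}

\begin{fact}[Talagrand~{\cite[Theorem 3.1.1]{Tal95}}]\label{fact:twopoint}
Let $A$ be an event in a product probability space, and let
\[
d_A(x)=\min_{y,y'\in A}|\{i:x_i\notin\{y_i,y_i'\}\}|.
\]
Then $\E\,2^{d_A}\le\Pr[A]^{-2}$.
\end{fact}

The use of Fact~\ref{fact:twopoint} for subadditive functions appears in~\cite{Sch}.

\begin{fact}[Haussler~\cite{Hau}]\label{fact:haussler}
There is a constant $c$ such that a class of $[0,1]$-valued functions of pseudo-dimension at most $k$ contains, for every probability measure $Q$ and every $\varepsilon\in(0,1]$, an $\varepsilon$-net in $L_2(Q)$ of size at most $(c/\varepsilon)^{ck}$.
\end{fact}

We apply this to classes of the form $i\mapsto\psi_i(\ipr{v,z_i}+c_i)$, where $v$ ranges over a $k$-dimensional space, the $c_i$ are fixed, and each $\psi_i$ is monotone. Such a class has pseudo-dimension at most $k$, because any set it shatters is also shattered, with suitable thresholds, by the linear functions $i\mapsto\ipr{v,z_i}$.

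\begin{fact}[Majorizing measure theorem~{\cite[Theorem 2.4.1]{Tal14}}]\label{fact:mm}
Every nonempty bounded $A\subset\R^N$ has subsets $A_l$ with $|A_l|\le2^{2^l}$ and
\[
\sup_{x\in A}\sum_{l\ge0}2^{l/2}\dist(x,A_l)\lesssim\E\sup_{x\in A}\ipr{g,x},
\]
where $g$ is a standard Gaussian vector. The right side is the Gaussian width of $A$.
\end{fact}

\begin{fact}[Joag-Dev and Proschan~\cite{JP}]\label{fact:na}
If $X_1,\dots,X_N$ are distinct coordinates of a multinomial vector, then $\Pr[X_i>x\text{ for all }i]\le\prod_i\Pr[X_i>x]$ for every $x$.
\end{fact}

\begin{fact}[Klein and Young~\cite{KY}]\label{fact:ky}
Let $X\sim\mathrm{Bin}(n,\pi)$ with $0<\pi\le1/2$, and let $\mu=n\pi$. If $\sqrt{3\mu}\le d\le\mu/2$, then $\Pr[X\le\mu-d]\ge\exp(-9d^2/\mu)$.
\end{fact}

\begin{claim}\label{clm:binomial}
In the setting of Fact~\ref{fact:ky}, every $0\le d\le\mu$ satisfies $\Pr[X\le\mu-d]\ge\exp(-27-9d^2/\mu)$.
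\end{claim}

\begin{proof}
Let $d'=\max\{d,\sqrt{3\mu}\}$. If $d'\le\mu/2$, apply Fact~\ref{fact:ky} to $d'$. Otherwise $\Pr[X=0]\ge e^{-2\mu}\ge\exp(-8d'^2/\mu)$. In both cases, use $d'^2/\mu\le3+d^2/\mu$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:basic}]
The function $\ld_\tau$ is monotone in the positive semidefinite order. This gives the monotonicity of $\Lambda$ in $\gamma$ and in $U$.

Let $\tau\le\tau'$, and let $q'$ satisfy the constraint in~\eqref{eq:Lambda} for $\tau'$. Then $q=(\tau/\tau')q'$ satisfies it for $\tau$, and $h(q_i)/\tau\ge h(q_i')/\tau'$ by concavity. Also $\ld_\tau\ge\ld_{\tau'}$. So $\Lambda$ is nonincreasing in $\tau$.

The restriction of an admissible $q$ to a subset is admissible, so subadditivity follows from Fact~\ref{fact:rotfeld}. All these properties pass to $\bar\Lambda$ by intersecting or uniting the sets of retained points. Finally, a new point can be discarded at a cost of $1$.
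\end{proof}

\end{document}
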